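\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\EDD}{EDD}

\begin{document}
\title{The Communication--Delay Trade-off for Detecting Large Emerging Communities in Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
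When large communities emerge in a Gaussian network, the law of each single node barely changes, so the evidence has to be assembled from messages. We determine how fast this can be done when initially independent nodes each send $R$ nats per sample to a fusion center, without feedback. We find the optimal first-order detection delay up to a factor that tends to one as the smallest community grows, for each fixed $R$ and uniformly in the noise level. The converse covers all causal encoders, and it is matched by one procedure that does not know the communities. The main tool is a replacement theorem. If each node is weakly predictable from the others, and the correlation matrix is bounded away from singularity, then arbitrary local encoders can be replaced by noisy linear measurements at negligible loss. In this limit, and for rates bounded away from zero, we obtain the optimal exponent for testing against independence when all terminals are compressed. That problem is open in general, even for two terminals.
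\end{abstract}

\section{Introduction}

A change in the structure of a network often shows only in the dependence between its nodes. Zhang, Xie and Xie \cite{zxx} model the emergence of communities as a change of a Gaussian precision matrix from $\sigma^2I$ to $AA^\top+\sigma^2I$, where $A$ is a membership matrix. Their Spectral-CUSUM procedure aims at the delay of a detector that knows $A$, and it assumes that all raw observations are available in one place. In applications, moving the observations can be the main cost.
\begin{itemize}
\item Dense seismic arrays: a weak event appears as coherence among many sensors. No sensor can recognize it alone, so a sensor cannot save bandwidth by waiting until it has something to report.
\item Swarms: coordination is a property of a group, while each agent measures only itself and has a narrow radio link.
\end{itemize}

This paper finds the least delay that a given link rate allows. Let the communities have sizes $k_j$, and put $\beta_j=k_j/(k_j+\sigma^2)$. Define
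\begin{equation}\label{eq:f}
\varphi(x)=\frac{-x-\log(1-x)}2,\qquad
f_\beta(r)=\varphi\big(\beta(1-e^{-2r})\big),\qquad
\bar f_\beta(R)=\max_{r\ge R}\frac Rr f_\beta(r).
\end{equation}
Suppose that each node has a one-way link of $R$ nats per sample and that the average run length $\gamma$ tends to infinity. We show that the optimal delay is
\begin{equation}\label{eq:main}
\frac{\log\gamma}{\cI_A(R)},\qquad \cI_A(R)=\sum_j\bar f_{\beta_j}(R),
\end{equation}
up to a factor that tends to one as $\min_jk_j\to\infty$. Below a critical rate, it is optimal for the members of a community to discard the same samples and to describe the remaining ones at the critical rate.

The main contribution is the converse. The informative statistics are sums over communities, and lattice codes can outperform unstructured codes at conveying sums \cite{km,kp}. A converse has to exclude all such gains, at block lengths far larger than the network. We prove a general result for this purpose: in a weakly dependent Gaussian network, the messages can be replaced one at a time by noisy linear measurements of almost the same rate. The error per sample does not depend on the block length. This gives the asymptotically optimal error exponent of such networks, whether or not they consist of communities.

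Section \ref{sec:setup} formulates the problem, and Section \ref{sec:proc} describes the procedure. Section \ref{sec:theory} states the replacement theorem and derives the optimal exponent and delay. Section \ref{sec:num} evaluates the formula. All proofs are in the appendix.

\subsection{Literature}

{\it Centralized detection of structural changes} includes Subspace-CUSUM \cite{xxm}, Spectral-CUSUM \cite{zxx} and a recent multi-rank extension \cite{lee}; see \cite{survey} for a survey. The benchmark of \cite{zxx} is the limit $R\to\infty$ of \eqref{eq:main}.

{\it Decentralized quickest detection} has a complete first-order theory when the sensors are independent both before and after the change \cite{veer,mei}. There the likelihood ratio factorizes, and each sensor can accumulate its own evidence. For a large community, the marginal laws carry a vanishing fraction of the evidence.

{\it Distributed testing against independence} was solved by Ahlswede and Csisz\'ar \cite{ac} when one of two terminals is uncompressed. Rahman and Wagner \cite{rw} solved further cases with uncompressed data at the detector, and the zero-rate case is also understood \cite{sp}. When all terminals are compressed at positive rates, Han \cite{han} gave an achievable exponent. Its optimality is open; see Pichler, Piantanida and Matz \cite{ppm} for inner and outer bounds, and Dikshtein, Ordentlich and Shamai \cite{dos} for the single-letter optimization. These are the closest works. Our achievable exponent is that of Han's scheme with Gaussian test channels and time sharing. To our knowledge, the asymptotically matching converse is new, already for two terminals. Bounds that also allow interaction \cite{hlps} do not match it.

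{\it The proof} uses several known ideas. Fisher information bounds for quantized data appear in \cite{bho}, and we use Efroimovich's inequality as presented in \cite{alpc}. Regularizing a posterior by a little side information is a device from \cite{mont,eldan}. Lindeberg's method has been applied to information-theoretic quantities in \cite{kormon}. The new step is Lemma \ref{lem:two}, which bounds the mutual information between two arbitrary messages by passing to many replicas of both.

\section{Problem Setup}\label{sec:setup}

Logarithms are natural, and $C$ denotes a constant that may change from line to line.

\subsection{Emerging communities}

A network has $n$ nodes. Let $\cC_1,\dots,\cC_m$ be disjoint nonempty sets of nodes, with sizes $k_j$ and indicator matrix $A\in\{0,1\}^{n\times m}$. They need not cover the network. The finite set of all such structures, with any $m\ge1$, is denoted by $\mathcal A$. As in \cite{zxx}, the observations $v_t\in\R^n$ are independent and
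\[
v_t\sim\cN(0,\sigma^{-2}I)\ \text{ for } t\le\tau,\qquad
v_t\sim\cN\big(0,(AA^\top+\sigma^2I)^{-1}\big)\ \text{ for } t>\tau .
\]
The noise level $\sigma$ is known and the change time $\tau$ is not. We work with $x_t=\sigma v_t$. Its covariance is $I$ before the change. After the change it is block diagonal, with block $I-\beta_j\one\one^\top/k_j$ on $\cC_j$.

\subsection{Decentralized procedures}

Node $i$ observes $x_{1i},x_{2i},\dots$ and has a link of rate $R_i$ to a fusion center. At time $t$ it sends $\lfloor tR_i/\log2\rfloor-\lfloor(t-1)R_i/\log2\rfloor$ bits. These may be any function of its own observations so far and of a random sequence shared by all parties. Nodes receive no messages. The center stops at a time $T$ determined by the bits and the shared randomness. For the community model we take $R_i=R$.

The average run length (ARL) is $\E_\infty T$, the mean of $T$ when there is no change. The expected detection delay is Lorden's worst case \cite{lorden},
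\[
\EDD(T)=\sup_{\tau\ge0}\ \operatorname*{ess\,sup}\ \E_\tau\big[(T-\tau)^+\mid\mathcal F_\tau\big],
\]
where $\mathcal F_\tau$ is generated by all observations and randomness up to time $\tau$. We write $\EDD^*(\gamma)$ for its infimum over procedures with ARL at least $\gamma$. These procedures may know the post-change law.

\subsection{General networks}

We also consider a change from $\cN(0,I)$ to $\cN(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. Put $\Theta=\Sigma^{-1}$ and
\[
\rho_i^2=1-1/\Theta_{ii},\qquad \rho=\max_i\rho_i .
\]
Thus $\rho_i^2$ is the fraction of the variance of node $i$ explained by all the other nodes together.

Let $X_i\in\R^N$ be a block of $N$ post-change samples at node $i$, and let $M_i$ be a function of $X_i$. The total correlation $\TC(M)=D(P_M\|\prod_iP_{M_i})$ is the divergence between the laws of $M=(M_1,\dots,M_n)$ after and before the change. For $\bR=(R_1,\dots,R_n)$, define
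\[
\cE(\Sigma,\bR)=\sup\big\{\TC(M)/N:\ N\ge1,\ M_i\text{ takes at most }e^{NR_i}\text{ values}\big\}.
\]
By Stein's lemma and data processing, this is the optimal exponent for testing against independence with vanishing type I error.

\section{Detection Procedures}\label{sec:proc}

\subsection{Gaussian sketches}

For an $L\times L$ matrix $0\preceq K_i\prec I$, the {\it Gaussian sketch} of a block $X_i\in\R^L$ is
\[
G_i=K_i^{1/2}X_i+(I-K_i)^{1/2}W_i ,
\]
where the $W_i$ are independent standard Gaussian vectors. Its rate is $r(K_i)=-\frac12\log\det(I-K_i)$. With $D=\diag(K_1,\dots,K_n)$, the total correlation of the sketches is
\begin{equation}\label{eq:F}
F(K_1,\dots,K_n)=-\tfrac12\log\det\big(I+D((\Sigma-I)\otimes I_L)\big).
\end{equation}
Define
\[
\cG(\Sigma,\bR)=\sup\big\{F(K_1,\dots,K_n)/L:\ L\ge1,\ r(K_i)\le LR_i\big\}.
\]
Padding copies of the $K_i$ with zero blocks shows that
\begin{equation}\label{eq:scale}
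\cG(\Sigma,\theta\bR)\ge\theta\,\cG(\Sigma,\bR),\qquad 0<\theta\le1 .
\end{equation}

A sketch can be conveyed over a digital link by the Poisson functional representation \cite[proof of Theorem 1]{lieg}. Using shared randomness, a node that holds a law $\mu$ selects a positive integer $J$ from which the center computes an exact sample of $\mu$, and
\begin{equation}\label{eq:pfr}
\E\log J\le D\big(\mu\,\|\,\cN(0,I)\big)+2 .
\end{equation}
We take $\mu$ to be the law of $G_i$ given $X_i$, and send $J$ with the Elias delta code.

\subsection{Sketch-CUSUM procedure}

With $x=\beta(1-e^{-2r})$ we have $f_\beta'(r)=x(\beta-x)/(1-x)$. This increases until $x=1-\sqrt{1-\beta}$ and then decreases to zero. Hence $f_\beta$ is convex and then concave, $f_\beta(r)/r$ has a unique maximizer $R^*(\beta)$, and $\bar f_\beta$ is the upper concave envelope of $f_\beta$.

Fix a small $\delta>0$ and a sub-block length $L$. For each size $k$ let
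\[
r_k=\max\big\{R,\,R^*\big(k/(k+\sigma^2)\big)\big\}.
\]
Let $K^{(k)}$ be the diagonal $L\times L$ matrix whose first $\lfloor(1-\delta)LR/r_k\rfloor$ entries equal $1-e^{-2r_k}$ and whose other entries are zero.

A node can learn the size of its community from its own variance, $1-1/(k+\sigma^2)$. This takes many samples, but their number does not depend on $\gamma$. Algorithm \ref{alg} uses this fact to coordinate the nodes of a community.

\begin{algorithm}[H]
\caption{Sketch-CUSUM}\label{alg}
\begin{algorithmic}[1]
\Require Block length $N$, matrices $K^{(k)}$, threshold $b=\log(\gamma|\mathcal A|)$.
\State Set $S^A=0$ for all $A\in\mathcal A$.
\For{each block of $N$ samples}
\State Node $i$ finds the $\hat k_i\le n$ that best fits the empirical variance of its first $\lceil\sqrt N\rceil$ samples.
\State It cuts the rest into sub-blocks of length $L$ and encodes their sketches with matrix $K^{(\hat k_i)}$.
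\State During the next block it sends $\hat k_i$ and the codewords, or a flag if they do not fit.
\State For each $A$, let $\mathcal O_A$ be the event that every node of every $\cC_j$ reports $k_j$ and no flag.
\State On $\mathcal O_A$, the center computes the Gaussian likelihood ratio $\mathcal L_A$ of the sketches of these nodes.
\State It sets $\Lambda_A=(1+\mathcal L_A1_{\mathcal O_A})/2$ and $S^A\gets(S^A)^++\log\Lambda_A$.
\State It stops if $\max_AS^A\ge b$.
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure serves to establish the limit \eqref{eq:main}. We make no claim that it is computationally efficient.

\section{Theoretical Analysis}\label{sec:theory}

The main results are Theorem \ref{thm:replace}, which holds for general weakly dependent networks, and Theorem \ref{thm:comm}, which settles the community model.

\subsection{Preliminary}

For a standard Gaussian $X\in\R^N$ and any random variable $V$, let $K(X|V)=\Cov(\E[X|V])$. Since Gaussian laws maximize entropy for a given covariance,
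\begin{equation}\label{eq:maxent}
I(X;V)\ge r\big(K(X|V)\big)\ge\tfrac12\tr K(X|V).
\end{equation}
An {\it observation of $X$ at level $s$} is $\sqrt sX+W$, with $W$ a fresh standard Gaussian vector. Put
\[
\Delta_s(X|V)=\tfrac1N\tr\big[K(X|V,\sqrt sX+W)-K(X|V)\big]\in[0,1].
\]
This quantity is large for small $s$ when a little side information unlocks the message, as can happen with binning. When it is small, only the matrix $K$ matters.

\begin{lemma}[Two weakly correlated messages]\label{lem:two}
Let $X,X'\in\R^N$ be jointly Gaussian, each standard, with cross-covariance $\rho I$ and $0<\rho\le1/2$. Let $V-X-X'-V'$ be a Markov chain, and put $K=K(X|V)$ and $K'=K(X'|V')$. Then, with an absolute constant $C$,
\[
I(V;V')\le\frac{\rho^2}2\tr(KK')+CN\rho^2\sqrt{\rho+\Delta_{2\rho}(X|V)+\Delta_{2\rho}(X'|V')}.
\]
\end{lemma}

\subsection{Replacing messages by sketches}

\begin{theorem}[Gaussian replacement]\label{thm:replace}
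Let $\Sigma\succeq\lambda I$ be a correlation matrix with $\rho\le\lambda/2$, and put $\eta=(2\rho/\lambda)^{1/3}$. For every $N$ and all finite-valued messages $M_i=M_i(X_i)$, there are $N\times N$ matrices $0\preceq K_i\prec I$ such that
\[
r(K_i)\le H(M_i)+\frac{N\eta}2,\qquad
\TC(M)\le F(K_1,\dots,K_n)+CN\eta\sum_i\rho_i^2 .
\]
The constant $C$ is absolute.
\end{theorem}

\subsection{Optimal sketches and the error exponent}

For many networks the best matrices are diagonal, so that a sketch amounts to time sharing between scalar channels.

\begin{lemma}[Optimal sketches]\label{lem:opt}
(a) Suppose that the off-diagonal entries of $\Sigma$ are all nonpositive, or that those of $\Sigma^{-1}$ are. Then $\cG(\Sigma,\cdot)$ is the upper concave envelope of
\[
\bR\mapsto-\tfrac12\log\det\big(I+\diag(1-e^{-2R_i})(\Sigma-I)\big).
\]
(b) Let $\Sigma$ be the correlation matrix of one community of size $k\ge2$, and let $\beta=k/(k+\sigma^2)$. Then $\cG(\Sigma,R\one)\le\frac k{k-1}\bar f_\beta(R)$.
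\end{lemma}

\begin{theorem}[Testing against independence with all terminals compressed]\label{thm:exp}
Suppose that $\Sigma\succeq\lambda I$, $\rho\le\lambda/2$, and $R_i\ge R_0>0$ for all $i$. Then
\[
\cG(\Sigma,\bR)\le\cE(\Sigma,\bR)\le(1+C\rho^{1/3})\,\cG(\Sigma,\bR),
\]
where $C$ depends only on $\lambda$ and $R_0$, and not on the number of nodes.
\end{theorem}

For two terminals with correlation $\rho\to0$ and a common fixed rate $R$, this gives
\[
\cE\sim\frac{\rho^2}2\max_{r\ge R}\frac Rr(1-e^{-2r})^2 .
\]
For $R\le0.62$ the right side is about $0.407\rho^2R$. The bounds obtained by leaving one terminal uncompressed \cite{ac} or by allowing interaction \cite{hlps} have slope $\rho^2$ at $R=0$.

\subsection{ARL/EDD analysis}

Three lemmas turn exponents into delays. The first gives the upper bound.

\begin{lemma}[Simulated sketches]\label{lem:sim}
Let the post-change law be centered Gaussian with variances at most one. Let the $L\times L$ matrices $K_i$ satisfy $r(K_i)<LR_i$, and let $d>0$ be the divergence between the laws of their sketches after and before the change. For each $\delta>0$ and all large $N$, there is a block code of length $N$ and rates $R_i$, using shared randomness, from which the center computes a statistic $\Lambda\ge1/2$ with
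\[
\E_\infty\Lambda\le1,\qquad \E_0\log\Lambda\ge(1-\delta)Nd/L .
\]
\end{lemma}

For the lower bound, a bound on the mean of the log-likelihood ratio is not enough, because an encoder might do unusually well part of the time. The next lemma excludes this when the dependence is spread over many nodes.

\begin{lemma}[Concentration]\label{lem:var}
Let $\rho\le1/2$. For any finite-valued messages $M_i=M_i(X_i)$,
\[
\Var\Big(\log\frac{P_M(M)}{\prod_iP_{M_i}(M_i)}\Big)\le\frac43\lambda_{\max}(\Sigma)\sum_i(2N\rho_i^2+2)^2 .
\]
\end{lemma}

\begin{lemma}[Delay lower bound]\label{lem:delay}
Let $\ell$ be the log-likelihood ratio of the messages, post-change against pre-change. Suppose that $\Prob_0(\ell>NE)\le\delta$ for all large $N$ and all messages $M_i=M_i(X_i)$ that take at most $2e^{NR_i}$ values. Then $\liminf_{\gamma\to\infty}\EDD^*(\gamma)/\log\gamma\ge(1-\delta)/E$.
\end{lemma}

\subsection{First-order optimality}

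\begin{theorem}[Optimal delay for emerging communities]\label{thm:comm}
Fix $R>0$.

(a) For every $n$ and $\sigma>0$, the parameters of Sketch-CUSUM can be chosen, independently of $A$, so that its stopping time $T_\gamma$ has ARL at least $\gamma$ and
\[
\limsup_{\gamma\to\infty}\frac{\EDD(T_\gamma)}{\log\gamma}\le\frac1{\cI_A(R)}\qquad\text{for every }A\in\mathcal A .
\]

(b) For every $\delta>0$ there is $k_0=k_0(R,\delta)$ such that, for every $n$, every $\sigma>0$ and every $A$ whose communities all have at least $k_0$ nodes,
\[
\liminf_{\gamma\to\infty}\frac{\EDD^*(\gamma)}{\log\gamma}\ge\frac{1-\delta}{\cI_A(R)} .
\]
\end{theorem}

\begin{theorem}[Optimal delay for general networks]\label{thm:gen}
For all $\lambda,R_0,\delta>0$ there is $\epsilon>0$ with the following property. Suppose that $\Sigma\ne I$ has spectrum in $[\lambda,1/\lambda]$, that $R_i\ge R_0$, and that $\rho^2\le\epsilon\min\{1,\sum_i\rho_i^2\}$. Then
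\[
\frac{1-\delta}{\cG(\Sigma,\bR)}\le\liminf_{\gamma\to\infty}\frac{\EDD^*(\gamma)}{\log\gamma}
\le\limsup_{\gamma\to\infty}\frac{\EDD^*(\gamma)}{\log\gamma}\le\frac1{\cG(\Sigma,\bR)} .
\]
\end{theorem}

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:f} for one large community; it is not a simulation. For $R\le R^*$ the delay is inversely proportional to $R$, and the nodes use a fraction $R/R^*$ of their samples. Spreading the rate evenly over all samples gives $f_\beta(R)$, which is only of order $R^2$ for small $R$. As $\beta\to1$ we have $\bar f_\beta(R)\to R$. A strong community therefore supplies as much evidence as one link can carry, however many nodes it has.

\begin{table}[h]
\centering
\caption{Critical rate and cost of decentralization.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\beta$ & $R^*$ (nats) & $f_\beta(R^*)/R^*$ & $\varphi(\beta)$ & Delay at one bit per sample, relative to centralized\\
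\midrule
0.5 & 0.78 & 0.069 & 0.097 & 2.0\\
0.9 & 1.19 & 0.370 & 0.701 & 2.7\\
0.99 & 1.94 & 0.650 & 1.808 & 4.0\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the first-order trade-off between link rate and delay for large emerging communities. More generally, Gaussian sketches are asymptotically optimal messages for detecting weak Gaussian dependence. The converse uses one-way links and independence before the change. It does not cover feedback or the switching-membership problem of \cite{zxx}. The exact exponent for a fixed, strongly dependent network also remains open.

\appendix

We use two known inequalities. The first is the Gaussian Brascamp--Lieb inequality \cite[Theorem 1]{cdp}. If $Y_1,\dots,Y_q$ are jointly Gaussian, each standard, with joint covariance at most $pI$, then
\begin{equation}\label{eq:bl}
\E\prod_jg_j(Y_j)\le\prod_j\big(\E g_j(Y_j)^p\big)^{1/p}\qquad\text{for all }g_j\ge0 .
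\end{equation}
The second is Stam's inequality \cite{dct}, after a linear change of variables. A vector $Y\in\R^N$ with a smooth density and Fisher information matrix $\mathcal J$ satisfies
\begin{equation}\label{eq:stam}
h(Y)\ge\tfrac N2\log(2\pi e)-\tfrac12\log\det\mathcal J .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $\Delta$ be the quantity under the square root, so that $\rho\le\Delta\le5/2$. Put $q=\lceil\sqrt\Delta/\rho\rceil$ and $a=q\rho$. Then $\sqrt\Delta\le a\le2\sqrt\Delta$.

Take independent standard Gaussian vectors $\xi,Z_j,Z_j'$ and set
\[
Y_j=\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z_j,\qquad Y_j'=\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z_j',\qquad j=1,\dots,q.
\]
Pass each $Y_j$ through an independent copy of the channel $X\to V$, and each $Y_j'$ through an independent copy of $X'\to V'$. Call the outputs $\bV=(V_j)$ and $\bV'=(V_j')$. Every pair $(V_j,V_l')$ has the law of $(V,V')$.

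{\it Step 1: replicas amplify the information.}
The joint covariance of $(Y_j)$ is at most $(1+a)I$. By Jensen's inequality, \eqref{eq:bl} with $p=1+a$ also holds for functions of the $V_j$. Let $\nu$ be any law for $\bV$, with marginals $\nu_j$. Taking $g_j=(d\nu_j/dP_{V_j})^{1/p}$ in the Donsker--Varadhan inequality gives
\[
\sum_jD(\nu_j\|P_{V_j})\le(1+a)D(\nu\|P_{\bV}).
\]
Hence $\sum_jI(V_j;U)\le(1+a)I(\bV;U)$ for every random variable $U$, and likewise for $\bV'$. Apply both inequalities, and use that $\bV$ and $\bV'$ are independent given $\xi$:
\begin{equation}\label{eq:rep}
\frac{q^2I(V;V')}{(1+a)^2}\le I(\bV;\bV')=I(\xi;\bV)+I(\xi;\bV')-I(\xi;\bV,\bV').
\end{equation}

{\it Step 2: an upper bound on the first two terms.}
The posterior density of $\xi$ given $\bV$ is smooth, and its score is $-\xi+\sum_j\zeta_j$, where
\[
\zeta_j=\nabla_\xi\log p(V_j|\xi)=\frac{\sqrt\rho}{1-\rho}\big(\E[Y_j|V_j,\xi]-\E[Y_j|\xi]\big).
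\]
Given $\xi$, the $\zeta_j$ are independent and centered. The mean Fisher information of the posterior is therefore $I+q\Cov(\zeta_1)$.

Up to scaling, $\xi$ is an observation of $Y_1$ at level $\rho/(1-\rho)\le2\rho$. Write $K^+=K(X|V,\sqrt{2\rho}X+W)$, so that $K\preceq K^+\preceq I$. Then
\[
q\Cov(\zeta_1)\preceq a(1-\rho)^{-2}K^+\preceq a(K^++6\rho I).
\]
By \eqref{eq:stam} and the concavity of $\log\det$,
\begin{equation}\label{eq:up}
I(\xi;\bV)\le\tfrac12\log\det\big(I+q\Cov(\zeta_1)\big)\le\tfrac12\log\det(I+aK)+\tfrac{aN}2\big(\Delta_{2\rho}(X|V)+6\rho\big).
\end{equation}
The same bound holds for the primed variables.

{\it Step 3: a lower bound on the third term.}
Put $b_j=\E[Y_j|V_j]$. Then $\Cov(b_j)=\Cov(b_j,Y_j)=K$, so the linear Hermite part of $\E[b_j|Y_j]$ is $KY_j$. Conditioning on $\xi$ multiplies the Hermite part of degree $l$ by $\rho^{l/2}$. Thus
\[
\E[b_j|\xi]=\sqrt\rho\,K\xi+\psi(\xi),\qquad \Cov(\psi,\xi)=0,\qquad \Cov(\psi)\preceq\rho^2K .
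\]
Define $b_j'$ and $\psi'$ in the same way, and put $S=K+K'$. Then
\[
B:=q^{-1/2}\sum_j(b_j+b_j')=\sqrt a\,S\xi+e ,
\]
where $e$ is uncorrelated with $\xi$. The conditional mean of $e$ given $\xi$ is $\sqrt q(\psi+\psi')$, which has covariance at most $2q\rho^2S$. The mean conditional covariance of $e$ is at most $S$. So $\Cov(e)\preceq\kappa S$ with $\kappa=1+2a\rho$.

Let $H=I+aS/\kappa$. The estimator $(\sqrt a/\kappa)H^{-1}B$ of $\xi$ has error $H^{-1}(\xi-\sqrt a\,e/\kappa)$, whose covariance is at most $H^{-1}$. By \eqref{eq:maxent},
\begin{equation}\label{eq:low}
I(\xi;\bV,\bV')\ge\tfrac12\log\det H\ge\tfrac12\log\det(I+aS)-Na\rho .
\end{equation}

{\it Step 4: the linear terms cancel.}
For $x\ge0$ we have $x-x^2/2\le\log(1+x)\le x-x^2/2+x^3/3$. Hence
\[
\log\det(I+aK)+\log\det(I+aK')-\log\det(I+aS)\le a^2\tr(KK')+\tfrac23Na^3 .
\]
Insert \eqref{eq:up} and \eqref{eq:low} into \eqref{eq:rep}, and divide by $q^2=a^2/\rho^2$:
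\[
I(V;V')\le\rho^2(1+a)^2\Big[\tfrac12\tr(KK')+\frac{Na}3+\frac{7N\Delta}a\Big].
\]
The lemma follows from $\tr(KK')\le N$ and the choice of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:replace}]
A node with $\rho_i=0$ is independent of the rest. It can be given $K_i=0$ and removed, so assume that all $\rho_i>0$. Put $h=2\rho/\lambda=\eta^3\le1$. Write
\[
\E[X_i|X_{-i}]=\rho_iX_i',\qquad X_i'=\sum_{j\ne i}w_{ij}X_j .
\]
Then $X_i'$ is standard Gaussian, its cross-covariance with $X_i$ is $\rho_iI$, and $X_i-X_i'-X_{-i}$ is a Markov chain. Since $\Sigma\succeq\lambda I$, we have $\sum_jw_{ij}^2\le1/\lambda$.

{\it Step 1: side information.}
For $s\ge0$, let $V_i^s$ consist of $M_i$ and an observation of $X_i$ at level $s$. Put $K_i(s)=K(X_i|V_i^s)$. By \eqref{eq:maxent},
\begin{equation}\label{eq:rate}
r(K_i(s))\le I(X_i;V_i^s)\le H(M_i)+Ns/2 .
\end{equation}
Let $G_i^s$ be the Gaussian sketch with matrix $K_i(s)$. All noises are independent across nodes.

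We claim that for each $u\ge0$, the pair formed by $V_i^s$ and an observation of $X_i$ at level $u$ can be simulated from $V_i^{s+u}$ without access to $X_i$, and that the same holds with $G$ in place of $V$. For $V$ this is the usual sufficiency property of Gaussian observations.

For $G$, note that a sketch with matrix $K$ is a linear Gaussian observation with signal-to-noise matrix $(I-K)^{-1}-I$, and that these matrices add over independent observations. Estimating $X_i-\E[X_i|V_i^s]$ linearly from the extra observation gives
\[
I-K_i(s+u)\preceq\big[(I-K_i(s))^{-1}+uI\big]^{-1}.
\]
So the signal-to-noise matrix of $G_i^{s+u}$ exceeds that of $G_i^s$ by at least $uI$. This proves the claim.

{\it Step 2: choice of the level.}
Let $U_i^s=(V_1^s,\dots,V_{i-1}^s,G_{i+1}^s,\dots,G_n^s)$, and define
\[
y_i(s)=\tfrac1N\tr K_i(s)+\tfrac1N\tr K(X_i'|U_i^s)\in[0,2].
\]
By Step 1, $y_i$ is nondecreasing. Also, from $U_i^{s+h}$ we can simulate $U_i^s$ together with observations at level $h$ of all $X_j$ with $j\ne i$. Their combination with weights $w_{ij}$ is, after scaling, an observation of $X_i'$ at level at least $h\lambda\ge2\rho_i$. Since also $h\ge2\rho_i$,
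\[
\Delta_i(s):=\rho_i+\Delta_{2\rho_i}(X_i|V_i^s)+\Delta_{2\rho_i}(X_i'|U_i^s)\le\rho+y_i(s+h)-y_i(s).
\]
The average of the right side over $s\in[0,\eta]$ is at most $\rho+2h/\eta\le3\eta^2$. By Jensen's inequality there is a single $s\in[0,\eta]$ with
\begin{equation}\label{eq:stable}
\sum_i\rho_i^2\sqrt{\Delta_i(s)}\le\sqrt3\,\eta\sum_i\rho_i^2 .
\end{equation}
Fix this $s$ and drop it from the notation. The rate bound of the theorem now follows from \eqref{eq:rate}.

{\it Step 3: replacement.}
Adding a variable to a collection increases the total correlation by its mutual information with the collection. Telescoping gives
\[
\TC(V_1,\dots,V_n)-\TC(G_1,\dots,G_n)=\sum_i\big[I(V_i;U_i)-I(G_i;U_i)\big].
\]
Put $K_i'=K(X_i'|U_i)$. Lemma \ref{lem:two}, applied to $V_i-X_i-X_i'-U_i$, gives
\[
I(V_i;U_i)\le\tfrac12\rho_i^2\tr(K_iK_i')+CN\rho_i^2\sqrt{\Delta_i}.
\]
The vector $G_i$ is standard Gaussian, and $\E[G_i|U_i]=\rho_iK_i^{1/2}\E[X_i'|U_i]$. So \eqref{eq:maxent} gives
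\[
I(G_i;U_i)\ge\tfrac12\rho_i^2\tr(K_iK_i').
\]
The trace terms cancel. The theorem follows from \eqref{eq:stable} and $\TC(M)\le\TC(V_1,\dots,V_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
(a) Let $H$ be a symmetric $n\times n$ matrix with nonnegative entries and $\|H\|<1$. For matrices $0\preceq Q_i\preceq I$,
\[
-\log\det\big(I-\diag(Q_i)(H\otimes I)\big)=\sum_{l\ge1}\frac1l\sum_{i_1,\dots,i_l}H_{i_1i_2}\cdots H_{i_li_1}\tr(Q_{i_1}\cdots Q_{i_l}).
\]
The trace of a product is at most the sum of the products of the ordered singular values \cite[Chapters 9 and 20]{moa}. For given spectra, the series is therefore largest when all $Q_i$ are diagonal with their eigenvalues in the same order.

If the off-diagonal entries of $\Sigma$ are nonpositive, apply this to \eqref{eq:F} with $H=I-\Sigma$ and $Q_i=K_i$. The Perron--Frobenius theorem gives $\|H\|=1-\lambda_{\min}(\Sigma)<1$.

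In the second case let $H=I-\diag(\Theta)^{-1/2}\Theta\diag(\Theta)^{-1/2}$, which has norm below one for the same reason. Put $E_i=\Theta_{ii}(I-K_i)+K_i$ and $Q_i=\Theta_{ii}E_i^{-1}(I-K_i)$. Factoring $\Sigma\otimes I$ out of the determinant in \eqref{eq:F} gives
\[
2F=-L\log\det\Sigma-\sum_i\log\det E_i-\log\det\big(I-\diag(Q_i)(H\otimes I)\big).
\]
The first two terms depend only on spectra, and each $Q_i$ is a decreasing function of $K_i$.

In both cases we may thus take all $K_i$ diagonal. Then $F/L$ and the rates $r(K_i)/L$ are averages of their scalar versions. Every finite mixture is approached in this way, by \eqref{eq:scale}. This proves (a).

(b) The off-diagonal entries of $\Sigma$ equal $-\alpha$, where $\alpha=1/(k+\sigma^2-1)$. Sylvester's identity gives
\[
2F=-\sum_i\log\det(I+\alpha K_i)-\log\det\Big(\frac1k\sum_i\big[I-k\alpha K_i(I+\alpha K_i)^{-1}\big]\Big).
\]
The matrices in brackets are positive definite. Convexity of $-\log\det$ gives $F\le\frac1k\sum_i\tr g(K_i)$, where
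\[
g(c)=-\tfrac{k-1}2\log(1+\alpha c)-\tfrac12\log\big(1-(k-1)\alpha c\big)\le\varphi\big((k-1)\alpha c\big)+\tfrac{k-1}4\alpha^2c^2 .
\]
Since $\varphi(x)\ge x^2/4$ and $(k-1)\alpha\le\beta$, we have $g(c)\le\frac k{k-1}\varphi(\beta c)$. Jensen's inequality over the eigenvalues of $K_i$ then gives $\tr g(K_i)\le\frac k{k-1}L\bar f_\beta(r(K_i)/L)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
The divergence in \eqref{eq:pfr} equals $r(K_i)+\frac12(X_i^\top K_iX_i-\tr K_i)$, whose mean is at most $r(K_i)$. The mean codeword length, in nats, is therefore at most $r(K_i)+C\log(2+r(K_i))$. Replace each $K_i$ by a direct sum of many copies, so that this mean is below $LR_i$.

Encode $\lfloor N/L\rfloor$ sub-blocks with independent shared randomness. Let $\mathcal O$ be the event that the codewords and a flag bit fit at every node. By the law of large numbers, $\Prob_0(\mathcal O)\to1$.

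The sketches are defined whether or not they are delivered. Let $\mathcal L$ be their likelihood ratio, and put $\Lambda=(1+\mathcal L1_{\mathcal O})/2$. Then $\E_\infty\Lambda\le1$. After the change, $N^{-1}\log\Lambda\to d/L$ in probability. As $\log\Lambda\ge-\log2$, Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
In Lemma \ref{lem:sim}, the Donsker--Varadhan inequality shows that the divergence of the messages, averaged over the shared randomness, is at least $\E_0\log\Lambda$. Some value of the randomness does as well. Together with \eqref{eq:scale}, this gives $\cE\ge\cG$.

For the upper bound, Theorem \ref{thm:replace} and \eqref{eq:scale} give
\[
\cE\le\big(1+\eta/(2R_0)\big)\cG+C\eta\sum_i\rho_i^2 .
\]
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Sigma-I$. They sum to zero, so
\[
\sum_i\rho_i^2\le\sum_i(\Theta_{ii}-1)=\sum_l\frac{\mu_l^2}{1+\mu_l}.
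\]
The scalar sketch with $c=1-e^{-2R_0}$ at every node shows that
\begin{equation}\label{eq:size}
\cG\ge\frac12\sum_l\big[c\mu_l-\log(1+c\mu_l)\big]\ge\frac{c^2}4\sum_l\frac{\mu_l^2}{1+\mu_l^+}\ge\frac{c^2\lambda}4\sum_i\rho_i^2 .
\end{equation}
This proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Call the random variable $\ell$. We first recall the spectral gap of the Gaussian Gibbs sampler (cf.\ \cite{amit}):
\begin{equation}\label{eq:gap}
g\Var(\ell)\le\sum_i\E\Var(\ell|X_{-i}),\qquad g=\lambda_{\min}\big(\diag(\Theta)^{-1/2}\Theta\diag(\Theta)^{-1/2}\big).
\end{equation}
Indeed, let $\Pi_i$ project the linear functions of $X$ onto those of $X_{-i}$. Then $I-\Pi_i$ projects onto the coordinates of $\Theta_{ii}^{-1/2}\sum_j\Theta_{ij}X_j$. Over all $i$, these coordinates form a basis whose Gram matrix has least eigenvalue $g$. Hence $\sum_i(I-\Pi_i)\succeq gI$. On the Wiener chaos of order $l\ge1$, conditioning on $X_{-i}$ acts as $\Pi_i^{\otimes l}\preceq\Pi_i\otimes I^{\otimes(l-1)}$. Summing over $i$ and $l$ gives \eqref{eq:gap}. Moreover,
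\[
g\ge\frac{1-\rho^2}{\lambda_{\max}(\Sigma)}\ge\frac3{4\lambda_{\max}(\Sigma)}.
\]

Now $\ell$ is the sum of a function of $X_{-i}$ and the information density $\iota_i=\log[P(M_i|M_{-i})/P(M_i)]$. So $\E\Var(\ell|X_{-i})\le\E\iota_i^2$. We have $\E e^{-\iota_i}\le1$. Data processing for the $\chi^2$ divergence gives
\[
\E e^{\iota_i}\le(1-\rho_i^2)^{-N}\le e^{2N\rho_i^2}.
\]
Thus $\Prob(|\iota_i|>2N\rho_i^2+x)\le2e^{-x}$ for $x\ge0$, and $\E\iota_i^2\le(2N\rho_i^2+2)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:delay}]
We follow Lai's change of measure \cite{lai}. Let $\E_\infty T\ge\gamma$, fix $\epsilon>0$, and put $N=\lfloor(1-\epsilon)\log\gamma/E\rfloor$. There is a $\tau$ with $\Prob_\infty(T>\tau)>0$ and
\[
\Prob_\infty(T\le\tau+N\mid T>\tau)\le N/\gamma .
\]
Otherwise we would have $\E_\infty T\le N\sum_{l\ge0}\Prob_\infty(T>lN)<\gamma$.

Condition on the observations up to time $\tau$ and on all shared randomness. The bits sent by node $i$ in the next $N$ steps are then a function of its next $N$ samples, and they take at most $2e^{NR_i}$ values. These bits determine whether $T\le\tau+N$. Split this event according to whether $\ell\le NE$, and average over the conditioning:
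\[
\Prob_\tau(T\le\tau+N\mid T>\tau)\le e^{NE}N/\gamma+\delta=\delta+o(1).
\]
Hence $\EDD(T)\ge(1-\delta-o(1))N$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comm}]
(a) A sample sketched with coefficient $c$ at all nodes of $\cC_j$ has covariance $I$ before the change and $I-c\beta_j\one\one^\top/k_j$ after it. The divergence is $\varphi(\beta_jc)$. With the matrices $K^{(k_j)}$, the divergence per sample therefore tends to $(1-\delta)\cI_A(R)$ as $L\to\infty$.

The estimates $\hat k_i$ use samples that are not sketched. After the change they are correct on $\bigcup_j\cC_j$ with probability tending to one. The proof of Lemma \ref{lem:sim} thus shows that, for large $L$ and then large $N$,
\[
\E_\infty\Lambda_A\le1,\qquad \E_0\log\Lambda_A\ge(1-2\delta)N\cI_A(R).
\]
Here $\E_0$ refers to the structure $A$. The same $L$ and $N$ work for all $A$, because $\mathcal A$ is finite.

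Index the blocks by $l$, and let $Z_l^A=(1+Z_{l-1}^A)\Lambda_{A,l}$ with $Z_0^A=0$. Then $Z_l^A\ge\exp(S_l^A)$ for $l\ge1$, and $\sum_AZ_l^A-l|\mathcal A|$ is a supermartingale when there is no change. By optional stopping, the mean number of blocks until an alarm is at least $e^b/|\mathcal A|=\gamma$.

From the first block that lies wholly after the change, $S^A$ dominates a random walk with increments $\log\Lambda_A$, whatever the past. The elementary renewal theorem gives
\[
\EDD\le2N+(1+o(1))\frac{Nb}{\E_0\log\Lambda_A}\le\frac{(1+o(1))\log\gamma}{(1-2\delta)\cI_A(R)} .
\]
Letting $\delta\to0$ slowly enough as $\gamma\to\infty$ proves (a).

(b) Write $\cI=\cI_A(R)$. Since $\varphi(x)\ge x^2/4$,
\begin{equation}\label{eq:Ilow}
\cI\ge\tfrac14(1-e^{-2R})^2\sum_j\beta_j^2 .
\end{equation}
For fixed $r$, the limit of $f_\beta(r)$ as $\beta\to1$ is at least $r-1/2$. So there is $\beta_0=\beta_0(R,\delta)<1$ such that $R\le(1+\delta)\bar f_\beta(R)$ for all $\beta>\beta_0$.

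Take any messages with at most $2e^{NR}$ values. The communities are independent, so
\[
\ell=\ell_0+\sum_{j=1}^m\ell_j,\qquad
\ell_j=\log\frac{P(M_{\cC_j})}{\prod_{i\in\cC_j}P(M_i)},\qquad
\ell_0=\sum_i\log\frac{P(M_i)}{P_\infty(M_i)} .
\]
We bound three kinds of terms. The constants below depend only on $R$ and $\delta$.

{\it Marginal terms.}
For $i\in\cC_j$, the $i$th term of $\ell_0$ has mean at most $N\varphi(\beta_j/k_j)\le N\beta_j^2/k_j^2$. Its negative part has mean at most one. The terms of the other nodes vanish. By \eqref{eq:Ilow},
\[
\E\ell_0^+\le CN\cI/k_0+n .
\]

{\it Communities with $\beta_j>\beta_0$.}
The correlation matrix of $\cC_j$ has largest eigenvalue $p=1+1/(k_j+\sigma^2-1)$, and $1-1/p\le1/k_j$. Apply \eqref{eq:bl} to the indicators of the message cells:
\[
\ell_j\le\frac1{k_j}\sum_{i\in\cC_j}\log\frac1{P(M_i)} .
\]
Each logarithm exceeds $NR+\sqrt N$ with probability at most $2e^{-\sqrt N}$. So, with probability tending to one,
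\[
\ell_j\le(1+\delta)N\bar f_{\beta_j}(R)+\sqrt N .
\]

{\it Communities with $\beta_j\le\beta_0$.}
The correlation matrix has spectrum in $[1-\beta_0,2]$, and every node of $\cC_j$ satisfies
\[
\rho_i^2\le\Theta_{ii}-1=\frac{k_j-1}{\sigma^2(k_j+\sigma^2)}\le\frac{\beta_j^2}{(1-\beta_0)k_j}.
\]
For large $k_0$, Theorem \ref{thm:exp}, Lemma \ref{lem:opt}(b) and Lemma \ref{lem:var} apply. They give
\[
\E\ell_j\le(1+Ck_0^{-1/6})N\bar f_{\beta_j}\big(R+\tfrac{\log2}N\big),\qquad
\Var\ell_j\le CN^2\beta_j^4/k_j+Ck_j .
\]
By independence and \eqref{eq:Ilow}, the sum of these $\ell_j$ has variance at most $CN^2\cI^2/k_0+Cn$.

Now use Markov's inequality for $\ell_0$ and Chebyshev's inequality for this sum. If $k_0=k_0(R,\delta)$ is large enough, then
\[
\Prob_0\big(\ell>(1+4\delta)N\cI\big)\le\delta
\]
for all large $N$, uniformly over the encoders. Lemma \ref{lem:delay} proves (b), after $\delta$ is replaced by $\delta/5$.
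\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The upper bound follows from Lemma \ref{lem:sim}, \eqref{eq:scale}, and the CUSUM argument in the proof of Theorem \ref{thm:comm}(a).

For the lower bound, Theorem \ref{thm:exp} and \eqref{eq:scale} give
\[
\E_0\ell\le(1+C\epsilon^{1/6}+o(1))N\cG\qquad\text{as }N\to\infty .
\]
We also have $\sum_i\rho_i^4\le\rho^2\sum_i\rho_i^2\le\epsilon(\sum_i\rho_i^2)^2$. Lemma \ref{lem:var} and \eqref{eq:size} then give $\Var\ell\le C\epsilon N^2\cG^2+Cn$, with $C=C(\lambda,R_0)$. For small $\epsilon$, Chebyshev's inequality and Lemma \ref{lem:delay} complete the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zxx} M. Zhang, L. Xie, and Y. Xie, ``Spectral CUSUM for online network structure change detection,'' arXiv:1910.09083.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, 1979.
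\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{xxm} L. Xie, Y. Xie, and G. V. Moustakides, ``Sequential subspace change-point detection,'' arXiv:1811.03936.
\bibitem{lee} J. Lee, Y. Xie, Y. Park, J. Hindes, I. B. Schwartz, and C. Priebe, ``Multi-rank subspace change-point detection with application in monitoring robotic swarms,'' arXiv:2506.18562.
\bibitem{survey} L. Xie, S. Zou, Y. Xie, and V. V. Veeravalli, ``Sequential (quickest) change detection: Classical results and new directions,'' arXiv:2104.04186.
\bibitem{veer} V. V. Veeravalli, ``Decentralized quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{mei} Y. Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, 2005.
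\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{rw} M. S. Rahman and A. B. Wagner, ``On the optimality of binning for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{sp} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, 1992.
\bibitem{han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, 1987.
\bibitem{ppm} G. Pichler, P. Piantanida, and G. Matz, ``Distributed information-theoretic clustering,'' \emph{Information and Inference}, 2022.
\bibitem{dos} M. Dikshtein, O. Ordentlich, and S. Shamai, ``The double-sided information bottleneck function,'' \emph{Entropy}, 2022.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. STOC}, 2019.
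\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{alpc} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors,'' in \emph{Proc. ISIT}, 2019.
\bibitem{mont} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, 2020.
\bibitem{kormon} S. B. Korada and A. Montanari, ``Applications of the Lindeberg principle in communications and statistical learning,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, 1971.
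\bibitem{lieg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{cdp} W.-K. Chen, N. Dafnis, and G. Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, 2015.
\bibitem{dct} A. Dembo, T. M. Cover, and J. A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{moa} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
\bibitem{amit} Y. Amit, ``On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions,'' \emph{J. Multivariate Anal.}, 1991.
\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, 1998.
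\end{thebibliography}
\end{document}
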